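# WAVELET SHRINKAGE FOR NONEQUISPACED SAMPLES WHEN FEW POSITIONS ARE MEASURED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treating a nonequispaced sample as equispaced uses only the order of the sample points, and can ruin the rate of convergence. The usual remedies use all $n$ positions. We determine how many positions are needed. Suppose that the order is known, that $k$ positions may be measured with Gaussian error of standard deviation $\tau\ge0$, and that the gaps in the design are $O(1/n)$. We find the minimax integrated risk over Hölder classes, up to constants and jointly in $n$, $k$ and $\tau$, for both fixed and randomized choices of the measured points. For smoothness $\alpha\ge1$, the rate for known positions is attainable if and only if $k\gtrsim n^{1/3}+n\tau^2$. A choice fixed in advance needs $k\gtrsim n^{\alpha/(2\alpha+1)}+n\tau^2$. A wavelet shrinkage estimator attains the randomized rate without knowing $\alpha$, given the noise levels and bounds on the gaps and on the slope.

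For exact measurements we also give a sequential procedure that needs no condition on the design. In risk at the sample points, it is within a logarithmic factor of the ideal piecewise polynomial fit of bounded degree and slope. It measures $O(n^{1/3})$ positions on average whenever the regression function has bounded variation.

*Key words and phrases.* Wavelets, nonparametric regression, unknown design, errors in variables, minimax, adaptivity, randomization.

## 1. Introduction

Consider observations

$$y_i=f(t_i)+\varepsilon z_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $n=2^J\ge2$, $0<t_1<\dots<t_n=1$, the $z_i$ are independent $N(0,1)$, and $\varepsilon>0$ is fixed and known. The aim is to recover $f$ as a function of position. In this paper the positions $t_i$ are nonrandom and *unknown*. The responses arrive in the correct order, but learning a position requires a separate measurement. Sediment cores are an example: a proxy is recorded at many depths, age increases with depth, and only a few samples are dated. See [9] and [16] for models of such chronologies.

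Two extreme cases are familiar. One may ignore the positions and apply the wavelet shrinkage of Donoho and Johnstone [10] as though $t_i=i/n$. This works for a uniform random design [8], but not in general. Alternatively, one may use every position. Cai and Brown [7] wrote $t_i=H^{-1}(i/n)$ with $H^{-1}$ Lipschitz, preconditioned the data by means of $H$, and obtained the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$ over piecewise Hölder classes. Other methods rest on interpolation [15, 20], regularization [1], warped bases [18] or design-adapted bases [19]. These too take the positions as given.

We ask how much of this information is needed. Let $k$ be the number of position measurements and $\tau^2$ their error variance, and put

$$v=\frac1n+\frac{\tau^2+n^{-2/3}}{k},\qquad \delta=\frac1k+\Big(\frac{\tau^2}{k}\Big)^{1/3},\qquad \Psi=v^{2\alpha/(2\alpha+1)}+\delta^{2\alpha}. \tag{1.2}$$

Under the design condition of [7], and for $2\le k\le n$ and $\tau^2\le k$, we show that the minimax risk over a Hölder class is of order $\Psi$ when the measured points may be drawn at random. If they must be fixed in advance, the order is $\Psi+(nk)^{-2\alpha/(3\alpha+1)}$.

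For $\alpha\ge1$ this has two notable consequences.

- About $n^{1/3}$ exact positions are as good, in rate, as all $n$, and no smaller order suffices. The exponent does not depend on $\alpha$, although the attainable error in $f$ approaches $n^{-1/2}$ as $\alpha$ grows.
- Gaussian errors of constant size in all $n$ positions cost nothing in rate. When the order is not known, such errors make the rate logarithmic (Fan and Truong [12]).

The estimator has four ingredients:

1. Average the responses over short windows, and measure randomly chosen positions in each window.
2. Use half of the measurements to place interpolation nodes.
3. Use the other half to correct the averages for the errors in the nodes.
4. Interpolate, and threshold the wavelet coefficients in blocks.

Jumps and arbitrary designs require a second procedure, which uses exact measurements and chooses them sequentially. It satisfies an oracle inequality of the kind known for observed designs. In particular, it attains the global rate of [7], over the same classes, from $O(n^{1/3}+n^{1/(2\alpha+1)})$ positions on average.

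Several earlier ideas are related. Wald [25] and Durbin [11] used grouping and ranks to fit a straight line with errors in both variables. Kumar [21] estimated bandlimited functions from unknown locations generated by a renewal process. Xu et al. [26] combined a few labels with a ranking of the *responses*. The benefit of randomization here parallels that in quadrature, where it improves the error from $k^{-1}$ to $k^{-3/2}$ for Lipschitz integrands (Bakhvalov [3]) and, with sequential sampling, for monotone ones (Novak [23]). We know of no earlier minimax result for (1.1) with a budget on the positions.

Section 2 sets up the problem and Section 3 describes the procedures. The results are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2. Function classes, wavelets and measurement plans

We use the function classes of [7]. Write $\lfloor\alpha\rfloor$ for the largest integer strictly below the smoothness index $\alpha$.

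**DEFINITION 1.** A function $f$ belongs to $\Lambda^\alpha(M,B,m)$ if $|f|\le B$ and $[0,1]$ can be partitioned into at most $m+1$ intervals, on each of which
$$|f^{(\lfloor\alpha\rfloor)}(x)-f^{(\lfloor\alpha\rfloor)}(x')|\le M|x-x'|^{\alpha-\lfloor\alpha\rfloor}$$
and, if $\alpha>1$, $|f'|\le B$.

For $h>1$, let $\mathcal T_n(h)$ be the set of designs with $t_i-t_{i-1}\le h/n$ for all $i$, where $t_0=0$. This is the condition that $H^{-1}$ be $h$-Lipschitz. It permits arbitrarily tight clusters.

**DEFINITION 2.** A *reading* of index $i$ returns $t_i$ plus a fresh independent $N(0,\tau^2)$ error, where $\tau$ is known. A plan with budget $k$ is

- *fixed* if it reads a deterministic list of at most $k$ indices;
- *randomized* if such a list is drawn independently of the data;
- *sequential* if each index, and the decision to stop, may depend on all the responses, the earlier readings and auxiliary randomness, and the expected number of readings is at most $k$ throughout the model.

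Fix an integer $r\ge1$ and a periodized orthonormal basis of $L_2[0,1]$ generated by a compactly supported wavelet with $r$ vanishing moments and $r$ continuous derivatives. Let $j_0$ be its coarsest level. We need only the following standard bound; see Lemma 1 of [7].

**LEMMA 1.** *Let $f\in\Lambda^\alpha(M,B,0)$ with $\alpha<r$. Its wavelet coefficients at level $j$ are at most $C2^{-j(\alpha+1/2)}$ in absolute value, apart from a bounded number of boundary coefficients, which are at most $C2^{-j/2}$.*

Euclidean length is written $|\cdot|$. A random vector $\xi\in\mathbb R^d$ has *variance proxy* $\kappa$ if $Ee^{\langle a,\xi\rangle}\le e^{\kappa|a|^2/2}$ for all $a$. Integrating over a Gaussian $a$ gives

$$E\exp\{|\xi|^2/(4\kappa)\}\le2^{d/2}. \tag{2.1}$$

The positive constants $c,C$ may depend on $\alpha,M,B,h,\varepsilon,r$, the wavelet and the tuning constants. They never depend on $n,k,\tau,m$, the function or the design.

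## 3. The procedures

The idea is easiest to see when $\tau=0$ and $f$ is twice differentiable. Cut the sample into $k$ equal runs. The mean response in a run estimates $f$ at the mean position of the run, with variance $\varepsilon^2k/n$ and bias $O(k^{-2})$. The position of a random member of the run is an *unbiased* estimate of that mean position, with variance $O(k^{-2})$. Its error therefore acts like extra noise, which is harmless once $k^{-2}\lesssim k/n$, that is, once $k\gtrsim n^{1/3}$.

**3.1. A randomized plan.** Let $2\le k\le n$ and $\tau^2\le k$. Let $k_0$ be the largest power of two not exceeding $k/2$, and $K$ the largest power of two not exceeding $\min\{k_0,(k/\tau^2)^{1/3}\}$. Put
$$\ell=k_0/K,\qquad b=\min\{\lceil n^{2/3}\rceil,\ n/k_0\}.$$

Divide $\{1,\dots,n\}$ into $k_0$ equal runs, and call the first $b$ indices of each run a *window*. In each window, draw two indices independently and uniformly, and read them.

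Collect the windows into $K$ *groups* of $\ell$ consecutive windows. In group $j$, let $Y_j$ be the average of all $\ell b$ responses, $X_j$ the average of the first readings, and $X'_j$ the average of the second readings.

**3.2. Preconditioning.** Let $\hat s_1,\dots,\hat s_K$ minimize $\sum_j(X'_j-\hat s_j)^2$ subject to

$$0\le\hat s_{j+1}-\hat s_j\le h/K\quad(0\le j\le K),\qquad \hat s_0=0,\quad \hat s_{K+1}=1. \tag{3.1}$$

Let $Q$ be the integer part of $K/(2h)$. If $Q<\max(r+1,4)$, set $\hat f=0$ and stop. Otherwise divide $[0,1]$ into $Q$ equal cells. By (3.1), the closed middle half of cell $q$ contains some $\hat s_j$. Let $j(q)$ be the first such index, and put $u_q=\hat s_{j(q)}$.

Let $q_0$ be the integer part of $\sqrt Q$. Set $q^*=q+q_0$ if $q\le Q/2$, and $q^*=q-q_0$ otherwise. Let $D_q$ be the quotient
$$\frac{Y_{j(q^*)}-Y_{j(q)}}{u_{q^*}-u_q}$$
truncated to $[-B,B]$. The preconditioned data are

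$$Z_q=Y_{j(q)}+D_q\,(u_q-X_{j(q)}),\qquad q=1,\dots,Q. \tag{3.2}$$

For $a\in\mathbb R^Q$, define the function $\mathcal Ia$ on cell $q$ to be the polynomial of degree at most $r$ that interpolates $a$ at a prescribed set of $r+1$ consecutive nodes including $u_q$.

**3.3. The estimator.** Let $J_1$ be the least integer greater than $j_0$ with $2^{J_1}\ge1/v$. List the $2^{J_1}$ coefficients of $\mathcal IZ$ below level $J_1$, from coarse to fine. Cut the list into blocks $\mathcal B$ of length $J_1$, the last possibly shorter. Replace each block $\tilde\theta_{\mathcal B}$ by

$$\hat\theta_{\mathcal B}=\big(1-\lambda/|\tilde\theta_{\mathcal B}|\big)_+\,\tilde\theta_{\mathcal B},\qquad\lambda^2=AvJ_1, \tag{3.3}$$

where $A$ is a constant. The estimator $\hat f$ has these coefficients and no others. Block thresholding as a way of avoiding logarithmic losses is taken from [14] and [6]. Neither the plan nor the estimator uses $\alpha$ or $M$.

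**3.4. A sequential procedure.** Now let $\tau=0$ and allow any design. Fix $S>0$. Let $\mathcal G$ consist of the functions $g$ on $[0,1]$, each given with a partition into $\#g$ intervals, such that on each interval $g$ is a polynomial of degree at most $r$ with $|g'|\le S$. Jumps between intervals are unrestricted.

*Step 1.* Draw an independent standard normal vector $z'$, and put $y'=y+\varepsilon z'$ and $y''=y-\varepsilon z'$. These are independent copies of (1.1) with noise variance $2\varepsilon^2$, as in [22].

*Step 2.* For a dyadic block $I$ of indices with $|I|\ge2$, let $\mathsf h_I$ be the unit Haar vector on $I$. Call $I$ *significant* if $|\langle y',\mathsf h_I\rangle|>2\lambda_0$, where $\lambda_0=4\varepsilon\sqrt{\log n}$. This step treats the sample as equispaced.

*Step 3.* Start with $I=\{1,\dots,n\}$. Read the first and last index of $I$, and let $\Delta_I$ be the distance between their positions. Bisect $I$ if $|I|\Delta_I^2>1$, or if $I$ equals or contains a significant block. Repeat on the halves. No index need be read twice.

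*Step 4.* Let $I_1,I_2,\dots$ be the terminal blocks in order, with sizes $n_j$. Read one independent, uniformly chosen index in each, obtaining $X_j$. Let $Y_j$ be the mean of $y''$ on $I_j$.

*Step 5.* Let $x_j$ be the first position in $I_j$ and let $A_j=[x_j,x_{j+1})$, with the first interval extended to $0$ and the last closed at $1$. Let $\mathcal G_0$ be the set of $g\in\mathcal G$ whose pieces are unions of the $A_j$. Define $\check f$ to minimize

$$\sum_jn_j\{Y_j-g(X_j)\}^2+A'\,\#g\,\log n \tag{3.4}$$

over $\mathcal G_0$, where $A'$ is a constant.

The bisection is in the style of Birman and Solomyak [5], and the penalty is of the usual model selection type [4]. The best partition in (3.4) can be found by dynamic programming.

## 4. Optimality results

**4.1. The minimax risk for a given budget.** Throughout this subsection, $2\le k\le n$, $0\le\tau^2\le k$ and $h>1$.

**THEOREM 1.** *There is a constant $A_0=A_0(r,B,h,\varepsilon)$ such that, if $A\ge A_0$, then for all $0<\alpha<r$ and $M>0$,*
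$$\sup_{t\in\mathcal T_n(h)}\ \sup_{f\in\Lambda^\alpha(M,B,0)}E\|\hat f-f\|_2^2\le C\Psi .$$

Let $R_{\rm fix}$, $R_{\rm ran}$ and $R_{\rm seq}$ be the infimum of this maximum risk over all estimators and all plans of the indicated type with budget $k$.

**THEOREM 2.** *For all $\alpha,M,B>0$, uniformly in $n$, $k$ and $\tau$:*

(i) $R_{\rm ran}\asymp\Psi$;

(ii) $R_{\rm fix}\asymp\Psi+(nk)^{-2\alpha/(3\alpha+1)}$;

(iii) $c\Psi/L\le R_{\rm seq}\le C\Psi$, *where* $L=1+\max\{0,\log(n^{1/3}/k)\}$.

Thus, on these classes, sequential choice cannot improve the rate when $k\gtrsim n^{1/3}$. For smaller budgets it gains at most a logarithm, which is too little to move the threshold in the next result.

**COROLLARY 1.** *Let $\alpha\ge1$, and let $k$ and $\tau$ vary with $n$. Each of $R_{\rm ran}$ and $R_{\rm seq}$ is $O(n^{-2\alpha/(2\alpha+1)})$ if and only if*
$$n^{1/3}+n\tau^2=O(k).$$
*For $R_{\rm fix}$, the necessary and sufficient condition is $n^{\alpha/(2\alpha+1)}+n\tau^2=O(k)$.*

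**4.2. Arbitrary designs and jumps.** Write $\|g\|_n^2=n^{-1}\sum_ig(t_i)^2$, and let $\check k$ be the number of readings made in Section 3.4.

**THEOREM 3.** *Let $\tau=0$, and let $A'$ exceed a constant depending only on $r$, $S$ and $\varepsilon$. For every design and every function $f$,*

$$E\|\check f-f\|_n^2\le C\inf_{g\in\mathcal G}\Big\{\|g-f\|_n^2+\frac{\#g\,\log n}{n}\Big\}, \tag{4.1}$$

*with $C=C(r,S,\varepsilon,A')$. If $f$ has total variation at most $V$, then $E\check k\le C(1+V)^{2/3}n^{1/3}$. If $f\in\Lambda^\alpha(M,B,m)$, then*

$$E\check k\le C\big\{n^{1/3}+(n/\log n)^{1/(2\alpha+1)}+m\log n\big\}. \tag{4.2}$$

The loss in (4.1) involves all $n$ positions, including those never measured.

**COROLLARY 2.** *In Theorem 3, let $S>B$, $0<\alpha<r$ and $m=O(n^\gamma)$ with $\gamma<1/(2\alpha+1)$. Uniformly over $f\in\Lambda^\alpha(M,B,m)$ and over all designs,*
$$E\|\check f-f\|_n^2=O\big((\log n/n)^{2\alpha/(2\alpha+1)}\big),\qquad E\check k=O\big(n^{1/3}+n^{1/(2\alpha+1)}\big).$$
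*For designs in $\mathcal T_n(h)$, the same risk bound holds for $E\|\check f-f\|_2^2$.*

The last bound is the one that Theorem 3 of [7] obtains from the whole design. By Theorem 2(iii), no plan can attain it with a budget smaller than ours by more than a power of $\log n$.

## 5. Discussion

**5.1. Errors in all the positions.** Suppose that each position is observed once, with $N(0,\tau^2)$ error for a fixed $\tau>0$. Adding and subtracting independent noise turns each observation into two independent readings of variance $2\tau^2$. The plan of Section 3.1 reads no index more than twice, so it can be run with $k=n$. Theorems 1 and 2 then show that the minimax rate is
$$n^{-2\alpha/(2\alpha+1)}+n^{-2\alpha/3}.$$

The upper bound extends to the order statistics of an independent sample with density at least $4/h$ on $[0,1]$, which is closer to the setting of [12]. Here $K\asymp n^{1/3}$. By a Chernoff bound, outside an event of probability $Ce^{-cn^{2/3}}$, every open subinterval of $[0,1]$ of length $h/K$ contains more than $n/K$ points. The mean positions of the groups then satisfy (3.1), and each group spans at most $h/K=o(\tau)$. The proof of Theorem 1 needs nothing more, once $\eta^2$ there is taken to be $C\tau^2/\ell$. Truncating $\hat f$ to $[-B,B]$ handles the exceptional event.

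**5.2. Why do jumps require a sequential plan?** With even one jump, every randomized plan has maximum risk at least $c/k$ when $n\ge16k$. To see this, divide the indices into $2k$ nearly equal runs. One run is unread with probability at least $1/2$. Take two designs in $\mathcal T_n(h)$ that agree outside this run and place its middle index $i_0$ at positions $c/k$ apart. For each design, take $f=B\,1\{t\ge t_{i_0}\}$. The responses have the same law in both cases, while the two functions are at squared distance $cB^2/k$.

**5.3. Limitations.** We have not determined whether any power of $L$ is really present in Theorem 2(iii). The constants $A_0$ and $A'$ are not tuned for practical use, and both estimators use a bound on the slope. Our results for jumps and for arbitrary designs assume exact readings.

## 6. Proofs

**6.1. Upper bounds.** Let $f\in\Lambda^\alpha(M,B,0)$ and $t\in\mathcal T_n(h)$. Note that $1/K\asymp\delta\le2$ and $v\le3$. If $Q<\max(r+1,4)$, then $\delta\ge c$ and $\hat f=0$ satisfies Theorem 1. We may therefore assume that $Q\ge\max(r+1,4)$, so that $Q\asymp K$.

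Let $s_j$ be the mean of the $\ell b$ positions in group $j$. Consecutive groups differ by a shift of $n/K$ indices, so $(s_j)$ satisfies (3.1). The variables $X_j-s_j$, $X'_j-s_j$ and $\zeta_j=Y_j-EY_j$ are all independent and centered. By Hoeffding's lemma the first two have variance proxy $\eta^2$, and the last is $N(0,\sigma^2)$, where
$$\eta^2=\frac{\tau^2+(hb/n)^2}{\ell},\qquad\sigma^2=\frac{\varepsilon^2}{\ell b}.$$
We have $\tau^2K^3\le k$, $b/n\le\min(2n^{-1/3},1/K)$ and $1/b\le n^{-2/3}+k_0/n$. Hence

$$\eta\le C/K,\qquad(\eta^2+\sigma^2)/K\le Cv. \tag{6.1}$$

Put $\bar\alpha=\min(\alpha,2)$ and $\mu_j=EY_j-f(s_j)$. If $\alpha>1$, then $f'$ is Hölder of order $\bar\alpha-1$ with constant $C$, and the linear term in the expansion of $f$ about $s_j$ averages to zero. So for every $\alpha$ we have $|\mu_j|\le Cw^{\bar\alpha}$, where $w\le h/K$ is the span of the positions in group $j$.

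If $\ell=1$, then $w\le Cn^{-1/3}$. If $\ell>1$, then $2K>(k/\tau^2)^{1/3}$, so $w\le C(\tau^2/k)^{1/3}$. In both cases $w^4\le Cv$. Consequently

$$\mu_j^2\le C(\delta^{2\alpha}+v),\qquad\text{and}\qquad|\mu_j|\le C/K\ \text{ if }\alpha>1. \tag{6.2}$$

**LEMMA 2.** *The errors $d_j=\hat s_j-s_j$ satisfy $Ed_j^4\le C\eta^4$.*

PROOF. Suppose that $d_j>x>0$. Let $\{j_1,\dots,j_2\}$ be the maximal run containing $j$ on which $d>x$. It lies in $\{1,\dots,K\}$, because $d_0=d_{K+1}=0$. By maximality,
$$\hat s_{j_1}-\hat s_{j_1-1}>s_{j_1}-s_{j_1-1}\ge0,\qquad \hat s_{j_2+1}-\hat s_{j_2}<s_{j_2+1}-s_{j_2}\le h/K.$$
Lowering $\hat s$ slightly on the run therefore preserves (3.1). Optimality gives $\sum_{l=j_1}^{j_2}(X'_l-\hat s_l)\ge0$, so the mean of $X'_l-s_l$ over the run exceeds $x$.

At most $l$ runs of length $l$ contain $j$, and the case $d_j<-x$ is symmetric. Thus
$$P(|d_j|>x)\le2\sum_{l\ge1}l\,e^{-lx^2/(2\eta^2)}.$$
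For $x\ge\eta$ this is at most $Ce^{-x^2/(2\eta^2)}$, and the claim follows by integration. □

**LEMMA 3.** *We can write $Z_q=f(u_q)+\xi_q+\beta_q$, where $\xi$ has variance proxy $\sigma^2+B^2\eta^2$ conditionally on $X'$, and $Q^{-1}E|\beta|^2\le C\Psi$.*

PROOF. With $j=j(q)$, take
$$\xi_q=\zeta_j-D_q(X_j-s_j),\qquad\beta_q=\mu_j+f(s_j)-f(u_q)+D_qd_j.$$
Given $X'$, the indices $j(q)$ are fixed and distinct. The $D_q$ are functions of $(Y,X')$ bounded by $B$, and $X$ is independent of $(Y,X')$. Integrating $e^{\langle a,\xi\rangle}$ first over $X$ and then over $Y$ proves the assertion about $\xi$.

In bounding $\beta$, we dominate each sum over the selected indices $j(q)$ by the sum over all $j\le K$. The random selection then plays no role.

If $\alpha\le1$, then $|\beta_q|\le|\mu_j|+M|d_j|^\alpha+B|d_j|$. The result follows from (6.1), (6.2) and Lemma 2.

If $\alpha>1$, then
$$|\beta_q|\le|\mu_j|+C|d_j|^{\bar\alpha}+|D_q-f'(u_q)|\,|d_j|.$$
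The first term is covered by (6.2). The second contributes $C\eta^{2\bar\alpha}$ to $Q^{-1}E|\beta|^2$. By (6.1), this is at most $C\delta^{2\alpha}$ if $\alpha\le2$, and at most $Cv$ otherwise.

For the third term, put $e_j=Y_j-f(\hat s_j)$, so that $Ee_j^4\le C(\sigma+1/K)^4$. Since $|u_{q^*}-u_q|\asymp K^{-1/2}$ and $|f'|\le B$, the mean value theorem gives
$$|D_q-f'(u_q)|\le CK^{-(\bar\alpha-1)/2}+CK^{1/2}\big(|e_{j(q)}|+|e_{j(q^*)}|\big).$$
The map $q\mapsto q^*$ is at most two-to-one. By the Cauchy–Schwarz inequality and (6.1), the third term contributes at most
$$C\eta^2K^{1-\bar\alpha}+CK\eta^2(\sigma^2+K^{-2})\le C\eta^2K^{1-\bar\alpha}+Cv.$$
If $\alpha\ge2$, this is at most $Cv$. If $1<\alpha<2$, then $\eta\le C/K$ yields
$$\eta^2K^{1-\alpha}\le C(\eta^2/K)^{2\alpha/(2\alpha+1)}K^{-(\alpha-1)(2\alpha-1)/(2\alpha+1)}\le C\Psi.\qquad\square$$

PROOF OF THEOREM 1. Neighboring nodes are between $1/(2Q)$ and $2/Q$ apart, so the Lagrange polynomials used by $\mathcal I$ are uniformly bounded on their cells. Hence $\|\mathcal Ia\|_2^2\le C|a|^2/Q$. By Taylor's theorem, interpolating the values $f(u_q)$ reproduces $f$ with error at most $CQ^{-\alpha}$. Lemma 3 now gives
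$$\mathcal IZ=f+\Delta+\mathcal I\xi,\qquad E\|\Delta\|_2^2\le C\Psi.$$
Write correspondingly $\tilde\theta_{\mathcal B}=\theta_{\mathcal B}+\Delta_{\mathcal B}+\xi_{\mathcal B}$. By (6.1), each $\xi_{\mathcal B}$ has conditional variance proxy $C_1v$, with $C_1=C_1(r,B,h,\varepsilon)$. Take $A_0=16C_1$.

The rule (3.3) is the identity minus the projection onto a ball, so it is 1-Lipschitz. If its input is within $\lambda$ of $\theta_{\mathcal B}$, then its output is within $2\lambda$ of $\theta_{\mathcal B}$ and has length at most $|\theta_{\mathcal B}|$. Therefore
$$|\hat\theta_{\mathcal B}-\theta_{\mathcal B}|\le2\min(|\theta_{\mathcal B}|,\lambda)+(|\xi_{\mathcal B}|-\lambda)_++|\Delta_{\mathcal B}|.$$
The squares of the last terms sum to at most $\|\Delta\|_2^2$. By (2.1),
$$E(|\xi_{\mathcal B}|-\lambda)_+^2\le8C_1v\,2^{J_1/2}e^{-\lambda^2/(8C_1v)}\le Cv2^{-J_1},$$
so the middle terms contribute at most $Cv$ in all.

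Choose $j_*\ge j_0$ with $2^{j_*}\asymp v^{-1/(2\alpha+1)}$. At most $2^{j_*}/J_1+CJ_1$ blocks contain a coefficient below level $j_*$ or a boundary coefficient. Use the bound $\lambda$ for these blocks and Lemma 1 for the others. This gives
$$\sum_{\mathcal B}\min(|\theta_{\mathcal B}|^2,\lambda^2)\le C\big(v2^{j_*}+vJ_1^2+2^{-2\alpha j_*}\big)\le C\Psi.$$
Finally, the omitted levels contribute at most $C(v^{2\alpha}+v)\le C\Psi$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 2. Theorem 1, with $r>\alpha$, covers (i) and (iii). For (ii), use the window length
$$b=\min\{\lceil n(nk)^{-\alpha/(3\alpha+1)}\rceil,\ n/k_0\},$$
and read the first index of each window twice. Let $s_j$ now be the mean of the positions read in group $j$. Put $\eta^2=\tau^2/\ell$, and replace $v$, also in (3.3), by
$$v'=\frac{\tau^2+1/b}{k}\le\frac{\tau^2}{k}+\frac1n+(nk)^{-(2\alpha+1)/(3\alpha+1)}.$$
Then (6.1) holds with $v'$.

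Moving every position to the start of its window changes $EY_j$ by at most $C(b/n)^{\min(\alpha,1)}$. The remaining part of $\mu_j$ vanishes if $\ell=1$, and is bounded as before if $\ell>1$. So (6.2) holds with $v'$, after adding $C(b/n)^{2\min(\alpha,1)}$ to its first bound. This added term is at most $C\delta^{2\alpha}$ if $\alpha\le1$, and at most $C(nk)^{-2\alpha/(3\alpha+1)}$ if $\alpha>1$.

The rest of the argument is unchanged. It bounds the risk by
$$C\big\{(v')^{2\alpha/(2\alpha+1)}+\delta^{2\alpha}+(nk)^{-2\alpha/(3\alpha+1)}\big\},$$
which proves the upper bound in (ii). □

**6.2. Lower bounds.** We use Assouad's method, applied to sequential sampling in the manner of [2]. The next lemma is a simple form of the chain rule for Hellinger distance; compare [17]. Total variation distance is written TV.

**LEMMA 4.** *Let $P$ and $P'$ be laws of a sequence $U_0,U_1,\dots$, specified by transition kernels, under which $U_0$ has the same distribution. Let $p_l,p'_l$ be the conditional densities of $U_l$ given the past, and put $\gamma_l=\int(\sqrt{p_l}-\sqrt{p'_l})^2$. Then*
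$$\mathrm{TV}(P,P')\le\tfrac14+32\,E_P\sum_{l\ge1}\gamma_l.$$

PROOF. It suffices to treat finite sequences. Stop just before the first $l$ with $\gamma_1+\dots+\gamma_l>1/32$. This is possible because $\gamma_l$ depends only on the past.

Let $\bar P$ be the law of the stopped sequence with transitions $\bar p_l=(p_l+p'_l)/2$. The Kullback–Leibler divergence of either $p_l$ or $p'_l$ from $\bar p_l$ is at most the corresponding $\chi^2$ divergence,
$$\int\frac{(p_l-p'_l)^2}{2(p_l+p'_l)}\le\gamma_l.$$
By the chain rule and Pinsker's inequality, each stopped law is within $1/8$ of $\bar P$ in total variation. For any event $\mathcal E$, it follows that $P(\mathcal E)-P'(\mathcal E)\le1/4+P(\sum\gamma_l>1/32)$. Apply Markov's inequality. □

PROOF OF THE LOWER BOUNDS IN THEOREM 2. Fix a nonzero $C^\infty$ function $\Phi$ supported in $[1/4,3/4]$. Divide $[0,1]$ into $N$ equal cells, and for $\omega\in\{0,1\}^N$ put
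$$F_\omega(t)=t+a\sum_{\nu=1}^N\omega_\nu\Phi(Nt-\nu+1).$$
We shall always have $aN\le c_0$, where $c_0$ is a small constant chosen last. Then $|F'_\omega-1|\le Cc_0$, and $F_\omega$ maps each cell increasingly onto itself.

In each construction below, the restriction of $f_\omega$ to cell $\nu$ depends only on $\omega_\nu$, and its two versions are at squared $L_2$ distance at least $cN^{-2\alpha-1}$. Let $P_\omega$ be the law of the data, and let $\omega^\nu$ be $\omega$ with coordinate $\nu$ flipped. Assouad's lemma [24] gives the lower bound $cN^{-2\alpha}$ provided that

$$\text{the average of }\mathrm{TV}(P_\omega,P_{\omega^\nu})\text{ over pairs }(\omega,\nu)\text{ with }\omega_\nu=0\text{ is at most }3/4. \tag{6.3}$$

When Lemma 4 is applied to cell $\nu$, write $\Gamma_\nu$ for the sum of the $\gamma_l$. The average of the bounds supplied by that lemma is at most $1/2$ if

$$\sum_{\nu:\,\omega_\nu=0}E_\omega\Gamma_\nu\le N/256\qquad\text{for every }\omega. \tag{6.4}$$

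The term $n^{-2\alpha/(2\alpha+1)}$ is the classical lower bound for the known equispaced design [24]. Four further terms must be obtained.

*(a) The term $\delta^{2\alpha}$, for all plans.* Take
$$a=c_0/N,\qquad f_\omega=c_0N^{-\alpha}\sin(2\pi NF_\omega),\qquad t_i=F_\omega^{-1}(i/n).$$
Here $f_\omega$ is $c_0N^{-\alpha}$ times a function of $Nt$ whose derivatives are bounded uniformly in $N$ and $\omega$. For small $c_0$, both the function and the design are therefore admissible.

The law of $y$ does not depend on $\omega$. Let $U_0$ consist of $y$ and the auxiliary randomness, and let $U_1,U_2,\dots$ be the readings. A reading depends on just one coordinate of $\omega$, and flipping that coordinate gives squared Hellinger distance at most $\min(2,Ca^2/\tau^2)$. The sum in (6.4) is thus at most $k\min\{2,C/(N\tau)^2\}$. So (6.4) holds with $N=\lceil C/\delta\rceil$ for a large enough $C$.

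This settles the case $\alpha\le1$. Indeed, $v\le2/n+2\delta^3$, so that $\Psi\le C(n^{-2\alpha/(2\alpha+1)}+\delta^{2\alpha})$. Also, with $x=\min(n^{1/(2\alpha+1)},k)$, we have $nk\ge x^{2\alpha+2}\ge x^{3\alpha+1}$. The extra term in (ii) is therefore at most $\Psi$.

From now on, let $\alpha>1$, $a=c_0N^{-\alpha}$ and $f_\omega=(B/2)F_\omega$. These functions lie in $\Lambda^\alpha(M,B,0)$ for small $c_0$.

*(b) The term $(\tau^2/k)^{2\alpha/(2\alpha+1)}$, for all plans.* Assume $\tau>0$. Take $t_i=F_\omega^{-1}(i/n)$ and $N=\lceil(k/\tau^2)^{1/(2\alpha+1)}\rceil$. As in (a), the sum in (6.4) is at most $Cka^2/\tau^2\le Cc_0^2N$.

*(c) The term involving $n^{-2/3}/k$.* We may assume that $k<n^{1/3}$, since otherwise $n^{-2/3}/k\le1/n$. Put $L_*=1$ for randomized plans and $L_*=L$ for sequential plans. Then $kL_*\le n^{1/3}$.

Let $\rho$ be the power of two in $(n^{-1/3}/2,\,n^{-1/3}]$. Let $N$ be the largest power of two with
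$$N^{2\alpha+1}\le kL_*n^{2/3}.$$
Then $N\le n^{1/3}\le1/\rho$. It is enough to verify (6.3) for this $N$. To do so, we give the design random fluctuations of size $\rho$, which the responses cannot resolve.

For $0\le l\le1/\rho$, set $\xi_l=0$ if $l\rho$ is an endpoint of a cell. Let the other $\xi_l$ be independent with density $\psi^2$, where
$$\psi(x)=\kappa^{-1/2}\cos\{\pi x/(2\kappa)\}\,1\{|x|\le\kappa\}$$
and $\kappa=\kappa(h)<1/4$ is small. Define the *knots*
$$T_l=F_\omega^{-1}\big(\rho(l+\xi_l)\big).$$
Let $G$ be the piecewise linear function with $G(l\rho)=T_l$, and put $t_i=G(i/n)$. This design lies in $\mathcal T_n(h)$ when $\kappa$ and $c_0$ are small. The law $P_\omega$ now includes the randomness of $\xi$.

Any reading can be simulated from the two neighboring knots. We may therefore suppose that the plan observes knots exactly, and observes at most $2k$ of them on average.

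*Information in the responses.* Let $g_\xi$ be the piecewise linear function with $g_\xi(l\rho)=\rho(l+\xi_l)$. It interpolates $F_\omega\circ G$ at the points $l\rho$. Hence
$$f_\omega(t_i)=(B/2)\,g_\xi(i/n)+R_i,$$
where $R_i=0$ in cells with $\omega_\nu=0$, and $|R_i|\le C\rho^2aN^2$ in the other cells.

Fix $(\omega,\nu)$ with $\omega_\nu=0$. Let $P'$ be obtained from $P_{\omega^\nu}$ by deleting the terms $R_i$ in cell $\nu$. Conditioning on $\xi$ and comparing Gaussian means, we find

$$\mathrm{TV}(P',P_{\omega^\nu})\le C(n/N)^{1/2}\rho^2aN^2\le Cc_0(N\rho)^{1/2}\le1/4. \tag{6.5}$$

Under both $P_\omega$ and $P'$, the responses in cell $\nu$ have the form $\mu+\mathsf A\xi+\varepsilon z$. Here $\mu$ is deterministic, and only the $\xi_l$ interior to that cell appear. The matrix $\mathsf A$ is nonnegative, with row sums at most $C\rho$ and column sums at most $Cn\rho^2$. Thus $\|\mathsf A\|^2\le Cn\rho^3\le C$.

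Choose a constant $s>0$ with $s\|\mathsf A\|\le\varepsilon$, and let $W_l=\xi_l+sz'_l$ with independent standard normal $z'_l$. The responses in the cell can be generated as $\mu+\mathsf AW$ plus independent Gaussian noise of covariance $\varepsilon^2I-s^2\mathsf A\mathsf A^{\mathsf T}$. They then carry no information about $\xi$ beyond that in $W$. Under $P_\omega$, we make this construction simultaneously in all cells whose coordinate of $\omega$ is zero.

*Information in a knot.* Let $U_0$ consist of $y$, the $W_l$ of cell $\nu$, all knots not interior to that cell, and the auxiliary randomness. It has the same law under $P_\omega$ and $P'$. Given $U_0$, the $\xi_l$ of cell $\nu$ are independent. Their densities are $\psi^2e^{2V_l}$, where $V'_l(x)=(W_l-x)/(2s^2)$. Integration by parts on $[-\kappa,\kappa]$ gives
$$\int\{(\psi e^{V_l})'\}^2=\int\big(-\psi\psi''+\psi^2V_l'^2\big)e^{2V_l}\le C(1+W_l^2).$$
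So the conditional density $p$ of $\rho(l+\xi_l)$ satisfies $\|(\sqrt p)'\|_2^2\le C\rho^{-2}(1+W_l^2)$.

The knot $T_l$ has conditional density $p$ under $P_\omega$, and $(p\circ F)F'$ under $P'$, where $F=F_{\omega^\nu}$. Let $F_u=\mathrm{id}+u(F-\mathrm{id})$ for $0\le u\le1$. By a change of variables, the $u$-derivative of $\{(p\circ F_u)F'_u\}^{1/2}$ has $L_2$ norm at most
$$\|F-\mathrm{id}\|_\infty\|(\sqrt p)'\|_2+C\|F'-1\|_\infty.$$
Integrate in $u$ and use $N\le1/\rho$. The first observation of $T_l$ then contributes at most $C(a/\rho)^2(1+W_l^2)$ to $\Gamma_\nu$. Repeated observations, and knots contained in $U_0$, contribute nothing.

*Summation.* Let $\mathcal Q$ be the set of observed knots that are interior to cells with $\omega_\nu=0$. For a randomized plan, $\mathcal Q$ is independent of $W$, so $E_\omega\sum_{\mathcal Q}(1+W_l^2)\le Ck$. For a sequential plan and any $x>0$,
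$$E_\omega\sum_{\mathcal Q}W_l^2\le2kx+\sum_lE(W_l^2-x)_+\le2kx+C\rho^{-1}e^{-cx}.$$
With $x$ a large multiple of $L$, this is at most $CkL$. In both cases the sum in (6.4) is at most
$$C(a/\rho)^2kL_*\le Cc_0^2N.$$
Lemma 4, applied to $P_\omega$ and $P'$, together with (6.5), now gives (6.3). This completes (i) and (iii).

*(d) The extra term for fixed plans.* Take $N=\lceil(nk)^{1/(3\alpha+1)}\rceil$. Let $\mathcal S$ be the set of points $i/n$ whose index is read, and define
$$\chi(u)=\min\{1,N^\alpha\operatorname{dist}(u,\mathcal S)\},\qquad G_\omega(u)=u+\chi(u)\{F_\omega^{-1}(u)-u\}.$$
Since $|G'_\omega-1|\le Cc_0$ almost everywhere, the design $t_i=G_\omega(i/n)$ is admissible. The law of the readings does not depend on $\omega$.

The difference $f_\omega(t_i)-Bi/(2n)$ depends only on the coordinate of $\omega$ for the cell containing $i/n$. It is at most $Ca$ in absolute value, and it vanishes where $\chi(i/n)=1$. Since $N^\alpha\le Cn$, at most $CknN^{-\alpha}$ indices have $\chi(i/n)<1$. Hence
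$$\sum_\nu\mathrm{TV}(P_\omega,P_{\omega^\nu})^2\le Ca^2knN^{-\alpha}\le Cc_0^2N,$$
and (6.3) follows. Together with $R_{\rm fix}\ge R_{\rm ran}$, this proves (ii). □

PROOF OF COROLLARY 1. For $\alpha\ge1$, (1.2) shows that $\Psi=O(n^{-2\alpha/(2\alpha+1)})$ exactly when $n^{1/3}+n\tau^2=O(k)$. The extra term in (ii) is of that order or smaller exactly when $n^{\alpha/(2\alpha+1)}=O(k)$.

For sequential plans, put $x=n^{1/3}/k$. If $x\ge1$, then (iii) gives
$$n^{2\alpha/(2\alpha+1)}R_{\rm seq}\ge cx^{2\alpha/(2\alpha+1)}/(1+\log x).$$
Attaining the rate therefore forces $x$ to be bounded, and in that case $R_{\rm seq}\asymp\Psi$. □

**6.3. The sequential procedure.** We now use the notation of Section 3.4. Let $C_j$ be the convex hull of the positions in $I_j$, and let $\Delta_j$ be its length. The $C_j$ are disjoint, and $\sqrt{n_j}\,\Delta_j\le1$. For a function $p$, put
$$|p|^2=\sum_ip(t_i)^2,\qquad|p|_X^2=\sum_jn_jp(X_j)^2,$$
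and let $o_j$ be the oscillation of $p$ on $C_j$.

The next lemma takes the place of a regularity condition on the design. It holds for every outcome of the readings.

**LEMMA 5.** *Let $p$ be the difference of two members of $\mathcal G_0$, and let their common partition have $D$ pieces. Then*
$$\sum_j\sqrt{n_j}\,o_j\le C\big(\sqrt{D\log n}\,|p|_X+D\log n\big),\qquad\sum_jn_jo_j^2\le C\big(|p|_X^2+D\log n\big).$$

PROOF. Since $\sqrt{n_j}\,o_j\le2S\sqrt{n_j}\,\Delta_j\le2S$, the first inequality implies the second. By the Cauchy–Schwarz inequality, it suffices to prove the first on a single piece, on which we may assume that $p$ is a nonconstant polynomial.

Blocks with $\Delta_j\le1/n$ contribute at most $2S$ in total. Consider the others. Let $\mathcal Z$ be the set of real parts of the roots of the polynomial, and put $d_j=\operatorname{dist}(C_j,\mathcal Z)$. Then

$$\sum_j\frac{\Delta_j}{d_j+2\Delta_j}\le\int_0^1\frac{dx}{\operatorname{dist}(x,\mathcal Z)+1/n}\le2r\log(n+1). \tag{6.6}$$

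Hence at most $C\log n$ of these blocks have $d_j<2r\Delta_j$, and each of those contributes at most $2S$.

On each remaining $C_j$, the polynomial has no zero and $|p'/p|\le r/d_j$. It follows that $o_j\le w_j|p(X_j)|$, where $w_j=2r\Delta_j/d_j\le1$. By (6.6), $\sum w_j^2\le\sum w_j\le C\log n$. One more application of the Cauchy–Schwarz inequality finishes the proof. □

PROOF OF THEOREM 3. *Approximation within $\mathcal G_0$.* Identify $f$ with the vector $(f(t_i))$, and put
$$\lambda_1=2\lambda_0+\max_I|\langle y'-f,\mathsf h_I\rangle|,$$
so that $E\lambda_1^2\le C\log n$. For every dyadic $I$ contained in a terminal block, $|\langle f,\mathsf h_I\rangle|\le\lambda_1$.

Let $\bar f_j$ be the mean of $f$ on $I_j$, and let $I'\subset I_j$ be any run of indices. At each level, at most two Haar vectors have nonzero inner product with $1_{I'}$. Each such product is at most $\min(|I|,|I'|)/\sqrt{|I|}$ in absolute value. Summing over the levels gives

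$$\Big|\sum_{i\in I'}\{f(t_i)-\bar f_j\}\Big|\le C\lambda_1\sqrt{|I'|}. \tag{6.7}$$

Fix $g\in\mathcal G$, and suppose that $b_j+1$ of its pieces meet $A_j$. Then $\sum b_j<\#g$. Replace $g$ by the constant $\bar f_j$ on each $A_j$ with $b_j\ge1$. This gives $g_0\in\mathcal G_0$ with $\#g_0\le2\#g$, and $g_0$ is random only through $y'$.

On a modified block, let $\Pi$ be the projection onto vectors that are constant on each piece of $g$. By (6.7), $|\Pi f-\bar f_j|^2\le C(b_j+1)\lambda_1^2$. On each piece, $g$ varies by at most $S\Delta_j$ over the positions of the block. So, with all norms restricted to the block,
$$|f-\Pi f|\le|f-g|+S\sqrt{n_j}\,\Delta_j\le|f-g|+S.$$
Summing over the blocks and taking expectations, we obtain

$$E|f-g_0|^2\le2|f-g|^2+C\,\#g\,\log n. \tag{6.8}$$

*Estimation within $\mathcal G_0$.* Condition on $y'$, which fixes the blocks and $g_0$. Write
$$\sqrt{n_j}\,\{Y_j-g_0(X_j)\}=\beta_j+\zeta_j+\xi_j,$$
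with the following three terms.

- $\beta_j$ is $\sqrt{n_j}$ times the block mean of $f-g_0$, so that $|\beta|\le|f-g_0|$.
- The $\zeta_j$ are independent $N(0,2\varepsilon^2)$, and independent of $X$.
- $\xi_j$ is $\sqrt{n_j}$ times the difference between the block mean of $g_0$ and $g_0(X_j)$. These variables are independent and bounded by $S$. They are centered because the index was chosen uniformly.

For a run $R$ of consecutive blocks, consider the spaces
$$\big\{(\sqrt{n_j}\,q(X_j))_{j\in R}\big\}\quad\text{and}\quad\big\{(\sqrt{n_j}\,q(x_j))_{j\in R}\big\},$$
where $q$ ranges over polynomials of degree at most $r$. Project $(\zeta_j)_{j\in R}$ onto the first space, which is independent of $\zeta$. Project $(\xi_j)_{j\in R}$ onto the second, which is nonrandom. Let $\Xi$ be the largest squared length of these projections over all $R$. By (2.1), $Ee^{c\Xi}\le Cn^2$. Hence

$$E(\Xi-C_2\log n)_+\le1/n \tag{6.9}$$

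for some $C_2=C_2(r,S,\varepsilon)$.

Put $p=\check f-g_0$. It has $D\le\min(n,\#\check f+\#g_0)$ pieces. Since $\check f$ minimizes (3.4),
$$|p|_X^2+A'\,\#\check f\,\log n\le A'\,\#g_0\log n+2\sum_j(\beta_j+\zeta_j+\xi_j)\sqrt{n_j}\,p(X_j).$$
The sum involving $\beta$ is at most $|f-g_0|\,|p|_X$. Working piece by piece, the sum involving $\zeta$ is at most $\sqrt{D\Xi}\,|p|_X$.

The variable $\xi_j$ depends on $X_j$, so in the last sum we first replace $p(X_j)$ by $p(x_j)$. This bounds that sum by
$$\sqrt{D\Xi}\,\Big\{|p|_X+\Big(\sum_jn_jo_j^2\Big)^{1/2}\Big\}+S\sum_j\sqrt{n_j}\,o_j.$$
Lemma 5 and Young's inequality now give
$$\tfrac12|p|_X^2+A'\,\#\check f\,\log n\le A'\,\#g_0\log n+C|f-g_0|^2+C_3D(\Xi+\log n),$$
where $C_3$ does not depend on $A'$. If $A'\ge C_3(C_2+1)+1$, then (6.9) and the bounds on $D$ yield
$$E\big(|p|_X^2+D\log n\mid y'\big)\le C\big(|f-g_0|^2+\#g_0\log n\big).$$
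Finally, $|p|^2\le2|p|_X^2+2\sum n_jo_j^2\le C(|p|_X^2+D\log n)$ by Lemma 5. Combining these bounds with (6.8) proves (4.1).

*The number of readings.* The count $\check k$ is at most three times the number of terminal blocks, and that number is one more than the number of bisections.

At depth $l$ there are $2^l$ blocks, each of size $n2^{-l}$, and their lengths $\Delta_I$ sum to at most one. At most $\min\{2^l,(n2^{-l})^{1/2}\}$ of them have $|I|\Delta_I^2>1$. The sum of these counts over $l$ is at most $Cn^{1/3}$.

With probability at least $1-2n^{-3}$, every Haar coefficient of $y'-f$ is at most $\lambda_0$ in absolute value. The complementary event can be ignored, because $\check k\le n$. On the good event, if $I$ equals or contains a significant block, then $f$ oscillates by more than $\lambda_0/\sqrt{|I|}$ over the positions in $I$.

If $f$ has variation at most $V$, there are at most $\min\{2^l,V(n2^{-l})^{1/2}/\lambda_0\}$ such blocks at depth $l$. Their total is at most $C(1+V)^{2/3}n^{1/3}$.

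If $f\in\Lambda^\alpha(M,B,m)$, put $\alpha_1=\min(\alpha,1)$. At each depth, at most $m$ blocks meet more than one interval of smoothness. For any other block of the kind just described, $C\Delta_I^{\alpha_1}>\lambda_0/\sqrt{|I|}$. At depth $l$ these number at most
$$\min\big\{2^l,\ C(n2^{-l}/\log n)^{1/(2\alpha_1)}\big\}.$$
The sum over $l$ is at most $C(n/\log n)^{1/(2\alpha_1+1)}$, which proves (4.2). □

PROOF OF COROLLARY 2. Divide $[0,1]$ into $D\asymp(n/\log n)^{1/(2\alpha+1)}$ equal intervals, and refine by the partition in Definition 1. On each resulting interval, let $g$ be a Taylor polynomial of $f$ of degree $\lfloor\alpha\rfloor$. Then $\#g\le D+m$ and $\|g-f\|_\infty\le MD^{-\alpha}$. The slope of $g$ is zero if $\alpha\le1$, and at most $B+MD^{1-\alpha}$ otherwise. Thus $g\in\mathcal G$ for large $n$, and the first two claims follow from (4.1) and (4.2).

The function $\check f$ is $S$-Lipschitz on $[0,t_1]$ and on every $[t_i,t_{i+1})$. At most $2m$ of these intervals meet more than one interval of smoothness of $f$. For $t\in\mathcal T_n(h)$, it follows that
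$$\|\check f-f\|_2^2\le C\big(\|\check f-f\|_n^2+n^{-2\min(\alpha,1)}+m/n\big),$$
which gives the last claim. □
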